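# Kendall quantile ordering on $\mathbb R^d$ and boundary regularity of the associated quantile transform map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berthet and Fort used the level curves of bivariate distribution functions $F$ and $G$ to build a quantile transform $\tau_{FG}$, and stated that it is $\mathcal C^1$ inside a rectangle. We study this map in every dimension $d\ge2$, and up to the boundary. For positive $\mathcal C^r$ densities on open boxes, under a domination condition, $\tau_{FG}$ is a $\mathcal C^r$ diffeomorphism. A counterexample shows that the bivariate statement already needs some such condition. For densities that are positive and $\mathcal C^1$ on the closed cube, $\tau_{FG}$ extends to a homeomorphism of that cube with modulus of continuity $O(1/\log(1/\delta))$. Polynomial densities attain this order in every dimension. For densities that are positive and $\mathcal C^\infty$ on the closed cube we prove a dichotomy: either $\tau_{FG}$ is a $\mathcal C^1$ diffeomorphism of the closed cube, or it is not Hölder continuous of any order. An explicit family of polynomials decides between the two cases. In the plane, the first case occurs exactly when the two copula densities agree at the lower corner.

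**Keywords** Generalized quantile transform · Multivariate ranks · Kendall distribution · Explicit transport map · Boundary regularity

**AMS Subject Classification:** 62H05; 62G30; 60E05

## 1 Introduction

This paper concerns the existence and smoothness of the quantile transform carried by the level sets of a multivariate distribution function (d.f.).

### 1.1 Curves geometry in the plane

Let $X$ have d.f. $F$ and density $f$. The Kendall d.f. is $K_F(\alpha)=\mathbb P(F(X)\le\alpha)$, and $k_F$ denotes its density. In the plane, Berthet and Fort [2] give a point $x$ two ranks. The first is $K_F(F(x))$. The second is the conditional probability of $X_1\le x_1$ on the level curve of $F$ through $x$. The inverse $\mathcal G_F$ of this rank map generates $F$ from a uniform variable.

Their Theorem 1 deals with $\mathcal C^2$ d.f.'s having positive $\mathcal C^1$ densities on bounded open rectangles. It asserts that $\mathcal G_F$ exists and is unique, and that $\tau_{FG}=\mathcal G_G\circ\mathcal G_F^{-1}$ is one to one and $\mathcal C^1$ on the open rectangle.

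That statement says nothing about the boundary, where the generator is singular. For the uniform d.f. $U$, Example 12 of [2] gives $\mathcal G_U(z)=(\alpha^{1-z_2},\alpha^{z_2})$ with $\alpha=K_U^{-1}(z_1)$, which has no limit at $z=0$. Global regularity of $\tau_{FG}$ therefore requires the singularities of two generators to cancel. We determine how far they do.

### 1.2 Level sets geometry in dimension $d$

Fix $d\ge2$ and put $\mathbb U=(0,1)^d$. Write $x_{\le j}=(x_1,\dots,x_j)$, and similarly $x_{<j}$ and $x_{>j}$. Let $F_{[j]}$ be the d.f. of $X_{\le j}$, with $F_{[0]}=1$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. All constants may depend on the distributions.

**Quantile and rank.** The Kendall rank $z$ of $x$ is

$$z_1=K_F(F(x)),\qquad z_{j+1}=\mathbb P\big(X_j\le x_j\mid F(X)=F(x),\,X_{<j}=x_{<j}\big),\quad 1\le j<d.\tag{1}$$

For $d=2$ this is the rank of [2]. The generator $\mathcal G_F$ is the inverse map, and $\tau_{FG}=\mathcal G_G\circ\mathcal G_F^{-1}$. The Kendall ordering is the lexicographic order of the ranks.

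**The class $\mathbb F_r$.** Let $r\in\{0,1,\dots,\infty\}$. We write $F\in\mathbb F_r$ if the law is carried by an open box $\mathcal R_X$, bounded or not, on which $f$ is positive and $\mathcal C^r$, and if

$$\int\sup_{x_I\in K}|\partial^\beta f(x)|\,dx_{I^c}<\infty.\tag{2}$$

Here $I$ is any nonempty proper set of coordinates, $K$ is any compact subset of the projection of $\mathcal R_X$ on these coordinates, and $\partial^\beta$ is any derivative in $x_I$ of order at most $r$.

This is the usual condition for differentiating marginal densities under the integral sign. It holds for nondegenerate Gaussian and Student laws, their finite mixtures and their copulas. It also holds when $\mathcal R_X$ is bounded and $f$ is $\mathcal C^r$ on its closure.

**The class $\mathbb B_r$.** This is the subclass of laws on $[0,1]^d$ whose density is positive and $\mathcal C^r$ on the closed cube. Any bounded box reduces to this case by rescaling the coordinates. With $(e_i)$ the canonical basis, set

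$$\gamma_F=\sum_{i=1}^d\log\int_0^1f(te_i)\,dt-(d-1)\log f(0).$$

**Boundary polynomials.** For $F\in\mathbb B_1$ put $h_0=1$ and, for $1\le j<d$,

$$h_j(x_{\le j})=\frac{f(x_{\le j},0)}{\int_{0\le t\le x_{\le j}}f(t,0)\,dt},\qquad y_j(x_{\le j})=\int_{x_j}^1\frac{h_j(x_{<j},s)}{h_{j-1}(x_{<j})}\,ds.$$

Here and below, a final argument $0$ fills all the remaining coordinates. For $0\le j<d$, let $p_j^F(y;\ell)$ be the density of $(F(X),y_1(X),\dots,y_j(X))$ at $(e^{-\ell},y)$. In particular $p_0^F(\ell)=k_F(e^{-\ell})$.

We shall see that for $F\in\mathbb B_\infty$ there is a polynomial $P_j^F(y;\cdot)$ of degree $d-1-j$ such that

$$p_j^F(y;\ell)-P_j^F(y;\ell)\to0\quad\text{as }\ell\to\infty,\qquad y\in(0,\infty)^j.$$

**Theorem 1.** *Let $d\ge2$.*

*(a) Let $0\le r\le\infty$ and $F\in\mathbb F_r$. The rank (1) has a unique continuous version, and there is a unique map $\mathcal G_F:\mathbb U\to\mathcal R_X$ such that $\mathcal G_F(z)$ has rank $z$ for all $z$. This map sends the uniform law to $F$ and is a $\mathcal C^r$ diffeomorphism (a homeomorphism if $r=0$). Hence, for $F,G\in\mathbb F_r$, $\tau_{FG}$ is a $\mathcal C^r$ diffeomorphism between the open boxes that transports $F$ to $G$.*

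*(b) Let $r\ge1$ and $F,G\in\mathbb B_r$. Then $\tau=\tau_{FG}$ extends to a homeomorphism of $[0,1]^d$, which is a $\mathcal C^r$ diffeomorphism of $(0,1]^d$. Its coordinates satisfy $\tau_i(x)\asymp x_i$ and $1-\tau_i(x)\asymp1-x_i$. Its modulus of continuity $\omega$ on $[0,1]^d$ satisfies*

$$\omega(\delta)\le\frac{C}{\log(1/\delta)},\qquad0<\delta\le1/2.$$

*If $\gamma_F\ne\gamma_G$, then $\omega(\delta)\asymp1/\log(1/\delta)$.*

*(c) For $F,G\in\mathbb B_\infty$ the following are equivalent:*

- *(i) $\tau_{FG}$ is Hölder continuous of some positive order on $[0,1]^d$;*
- *(ii) $\tau_{FG}$ is a $\mathcal C^1$ diffeomorphism of $[0,1]^d$;*
- *(iii) $P_j^F=P_j^G$ for $j=0,\dots,d-2$.*

For $d=2$, Lemma 9 gives $P_0^F(\ell)=\ell+\gamma_F$. Moreover $\gamma_F=-\log c_F(0,0)$, where $c_F$ is the copula density. The criterion then involves a single number.

**Corollary 2.** *Let $d=2$ and $F,G\in\mathbb B_\infty$. If $c_F(0,0)=c_G(0,0)$, then $\tau_{FG}$ is a $\mathcal C^1$ diffeomorphism of the closed square. Otherwise its modulus of continuity has exact order $1/\log(1/\delta)$.*

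### 1.3 Comments

First, the logarithmic modulus occurs for very simple laws. Take $F=U$, and let $G$ have density $1+a\prod_i(1-2x_i)$ with $0<|a|<1$. Then $\gamma_F=0$ and $\gamma_G=-(d-1)\log(1+a)\neq0$.

Second, condition (2) does not appear in [2]. Proposition 5 shows that the differentiability asserted in Theorem 1 of [2] can fail when the density is $\mathcal C^1$ only on the open rectangle. If that assumption is made on the closed rectangle, the theorem is contained in part (a) with $d=2$ and $r=1$.

Third, existence and uniqueness of the generator up to null sets need only a density, see Proposition 3. For $d\ge3$ the ranks depend on the order of the coordinates.

### 1.4 Some related approaches

The Kendall d.f. goes back to [8] and [1]. As noted in [2] for the plane, (1) is the transform of Rosenblatt [12] applied to $(F(X),X_{<d})$. For Archimedean copulas, closed forms follow from [8], [14] and [11]. Brechmann [3, 4] studies conditional laws on the level sets of absolutely continuous copulas in any dimension, in order to sample from them. We therefore claim no novelty for the conditioning scheme. Our contribution is its regularity theory, for which the closest result we know is Theorem 1 of [2].

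Other transport maps behave better at the boundary. Between laws of $\mathbb B_r$, the Knothe–Rosenblatt map is $\mathcal C^r$ on the closed cube (see [13]), and the quadratic optimal map is Hölder there by [5]. For the continuity of quantiles defined by optimal transport, see [7] and [6].

Two of our tools have classical counterparts. The coordinates of Section 3.1 split $-\log F$ along a broken line, as the hazard gradient does for survival functions [10]. Lemma 11 is an elementary case of the expansions of fibre integrals in powers and logarithms [9].

### 1.5 Overview

Section 2 contains the proof of part (a) and the counterexample. In Section 3 we flatten the level sets and prove part (b). Section 4 establishes the dichotomy (c).

## 2 Generator on an open box

### 2.1 Generator property

**Proposition 3.** *Let $F$ have a density on $\mathbb R^d$, and let $R_F$ be a Borel version of (1). Then $R_F(X)$ is uniform on $\mathbb U$. Up to null sets, there is a unique Borel map $\mathcal G_F$ such that, for $Z$ uniform, $\mathcal G_F(Z)$ has d.f. $F$ and $R_F(\mathcal G_F(Z))=Z$ a.s.*

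*Proof.* Put $g(x)=\int_{t\le x_{<d}}f(t,x_d)\,dt$. For fixed $x_d$, $g$ is positive at every density point of $\{f(\cdot,x_d)>0\}$. Hence $g>0$ a.e. on $\{f>0\}$.

For fixed $x_{<d}$, the function $F(x_{<d},\cdot)$ is a primitive of $g(x_{<d},\cdot)$. It sends $g\,dx_d$ to Lebesgue measure on an interval, and its generalized inverse recovers $x_d$ for $g\,dx_d$-almost every $x_d$. Consequently $(F(X),X_{<d})$ has a density and a.s. determines $X$.

The Rosenblatt transform [12] of a vector with a density is uniform, and successive conditional quantiles invert it a.s. Thus $X=\mathcal G_F(R_F(X))$ a.s. for a Borel map $\mathcal G_F$, which has the required properties. Any other such map $\mathcal G$ satisfies $\mathcal G(Z)=\mathcal G_F(R_F(\mathcal G(Z)))=\mathcal G_F(Z)$ a.s. □

### 2.2 Smoothness along the level sets

Let $F\in\mathbb F_r$. If the multi-index $\beta$ has support $I\neq\emptyset$ and $|\beta|\le r+1$, then (2) and dominated convergence give

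$$\partial^\beta F(x)=\int_{t\le x_{I^c}}\partial^{\beta-1_I}f(x_I,t)\,dt.\tag{3}$$

So $F$ is $\mathcal C^{r+1}$, and $\partial^\beta F$ is bounded as long as $x_I$ stays in a compact set. Also, $\partial_kF$ is positive and nondecreasing in each $x_i$, $i\ne k$.

For $0\le j<d$ let $\Omega_j=\{(\alpha,x_{\le j}):0<\alpha<F_{[j]}(x_{\le j})\}$, with $x_{\le j}$ in the projection of $\mathcal R_X$. Given a bounded $\mathcal C^\infty$ function $\chi$, define

$$m_j^\chi(\alpha,x_{\le j})=\int_{\{x_{>j}:\,F(x)=\alpha\}}\frac{\chi(x_{j+1})f(x)}{|\nabla_{x_{>j}}F(x)|}\,d\mathcal H^{d-j-1},$$

where $\mathcal H$ is Hausdorff measure. Write $m_j$ when $\chi=1$.

For each $k>j$ the level set is a graph in the direction $x_k$, on which $d\mathcal H^{d-j-1}/|\nabla_{x_{>j}}F|=(\partial_kF)^{-1}\prod_{i>j,\,i\ne k}dx_i$. Taking $k=d$ shows that $m_j$ is a density of $(F(X),X_{\le j})$, positive on $\Omega_j$ and zero elsewhere. It also shows that, pointwise,

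$$m_{j-1}^\chi(\alpha,x_{<j})=\int\chi(s)\,m_j(\alpha,x_{<j},s)\,ds.\tag{4}$$

**Lemma 4.** *The function $m_j^\chi$ is finite and $\mathcal C^r$ on $\Omega_j$.*

*Proof.* Work in a small compact neighbourhood of a point $(\alpha^*,x^*_{\le j})\in\Omega_j$. On the corresponding level sets we have $x_i\ge c_i$ for all $i>j$, where $c_i$ is the $\alpha^*/2$ quantile of $X_i$.

Choose interior values $c_i'>c_i$ with $F(x^*_{\le j},c')>\alpha^*$. After shrinking the neighbourhood, each point of these level sets has $x_k\in[c_k,c_k']$ for some $k>j$. Let $\zeta_k$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[c_k,c'_k]$ and compactly supported in the $k$-th side of $\mathcal R_X$. The weights

$$w_k=\zeta_k(x_k)\prod_{j<i<k}(1-\zeta_i(x_i)),\qquad k>j,$$

sum to $1$ on the level sets.

In the term with weight $w_k$, solve $F(x)=\alpha$ for $x_k$ and integrate over the other $x_i\ge c_i$, $i>j$. The integrand is $w_k\chi f/\partial_kF$, taken to be zero when there is no solution. It is $\mathcal C^r$ in $(\alpha,x_{\le j})$, by the implicit function theorem and the compact support of $\zeta_k$.

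Only the variables indexed by $I=\{1,\dots,j,k\}$ are differentiated, and they stay in a compact set $K$. The derivatives of $F$ that occur are bounded by (3). By monotonicity and $x_i\ge c_i$, $\partial_kF$ is bounded below. So each derivative of the integrand of order at most $r$ is dominated by a constant times a finite sum of the envelopes in (2). Dominated convergence concludes. When $j=d-1$ there is no integration to perform. □

*Proof of Theorem 1(a).* The map $x\mapsto(F(x),x_{<d})$ is a $\mathcal C^{r+1}$ diffeomorphism onto $\Omega_{d-1}$. In these coordinates a version of (1) is

$$z_1=\int_0^\alpha m_0(a)\,da,\qquad z_{j+1}=\frac{\int_{s\le x_j}m_j(\alpha,x_{<j},s)\,ds}{m_{j-1}(\alpha,x_{<j})}.$$

Near $(\alpha^*,x^*_{\le j})\in\Omega_j$, choose $s_0<s_1<x_j^*$ with $(\alpha^*,x^*_{<j},s_0)\in\Omega_j$. Take $\chi=1$ below $s_0$ and $\chi=0$ above $s_1$. By (4) the numerator equals $m_{j-1}^\chi+\int_{s_0}^{x_j}(1-\chi)m_j\,ds$, which is $\mathcal C^r$ by Lemma 4.

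The map $(\alpha,x_{<d})\mapsto z$ is therefore $\mathcal C^r$ and triangular. Each component increases from $0$ to $1$ in its last variable, with positive derivative. So the map is a bijection onto $\mathbb U$. Its inverse is $\mathcal C^r$ by the inverse function theorem, or by invariance of domain if $r=0$. Since $f>0$, there is no other continuous version. Proposition 3 gives the law of $\mathcal G_F(Z)$. □

### 2.3 Interior smoothness is not enough

**Proposition 5.** *There is a bivariate copula $F\in\mathcal C^2([0,1]^2)$ whose density lies in $[1/2,3/2]$ and is $\mathcal C^\infty$ on $(0,1)^2$, and for which $\tau_{FU}$ satisfies no Hölder condition at the interior point $(3/4,2/3)$.*

*Proof.* Take $\psi\in\mathcal C_c^\infty(-1,1)$ with $\psi(s)=s^2$ near $0$, and a nonzero $\chi\ge0$ in $\mathcal C_c^\infty(1,2)$. With $\delta_n=e^{-n^2}$ and $\alpha_n=\frac12+2\delta_n$, set

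$$F(x)=x_1x_2+\sum_{n\ge n_0}\frac{\delta_n^2}{n}\,\psi\Big(\frac{x_1x_2-\alpha_n}{\delta_n}\Big)\chi\big(2^n(1-x_2)\big).$$

The terms have disjoint compact supports in the open square, accumulating only at $(1/2,1)$. Their $\mathcal C^2$ norms are $O(1/n)$. For large $n_0$, $F$ is thus a copula with the stated smoothness and bounds. Also $F\in\mathbb F_0$, so its rank map is continuous.

The hyperbolas $x_1x_2=1/2$ and $x_1x_2=\alpha_n$ remain level curves, and $\nabla F=(x_2,x_1)$ on them. On the first, $f=1$. On the second, $f=1+2\alpha_nn^{-1}\chi(2^n(1-x_2))$. Integrating $f\,dx_2/x_2$ along these curves gives

$$k_F(1/2)=\log2,\qquad k_F(\alpha_n)\ge-\log\alpha_n+c\,2^{-n}/n.$$

For $\alpha$ near $1/2$, the second rank of $(3/4,4\alpha/3)$ is $1-\log(4/3)/k_F(\alpha)$. Hence points at distance $O(e^{-n^2})$ from $(3/4,2/3)$ have ranks at distance at least $c'2^{-n}/n$ from its rank. Since $\mathcal G_U$ is a diffeomorphism, the claim follows. □

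## 3 The quantile transform on the closed cube

Throughout this section $F,G\in\mathbb B_r$ with $r\ge1$.

### 3.1 Flat coordinates

Put $u_k=F_{[k]}(x_{\le k})/F_{[k-1]}(x_{<k})$, so that $F(x)=u_1\cdots u_d$.

**Lemma 6.** *The map $x\mapsto u$ extends to a triangular $\mathcal C^r$ diffeomorphism of $[0,1]^d$, with $\partial_ku_k>0$, $u_k\asymp x_k$ and $1-u_k\asymp1-x_k$. The density $W$ of $u(X)$ is positive and $\mathcal C^r$ on $[0,1]^d$, and $W(0)=1$. If $I$ is the set of nonzero coordinates of $x$, then*

$$W(u)\prod_{k\in I}\partial_k\log u_k=\frac{f(x)}{\int_{0\le t_I\le x_I}f(t_I,0_{I^c})\,dt_I}.\tag{5}$$

*Proof.* Let $a_k=\int_{[0,1]^d}f(x_1t_1,\dots,x_kt_k,t_{>k})\,dt$, so that $a_0=1$. Let $\tilde a_k$ be the same integral with $x_kt_k$ replaced by $x_k$. Both are positive and $\mathcal C^r$ on the closed cube, and

$$u_k=x_ka_k/a_{k-1},\qquad\partial_ku_k=\tilde a_k/a_{k-1}.$$

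As $x_k$ goes from $0$ to $1$, so does $u_k$. This gives the claims on $u$, and the positivity and smoothness of $W=f/\prod_k\partial_ku_k$.

Next, $\prod_k\partial_ku_k=a_d\prod_k(\tilde a_k/a_k)$. The ratio $\tilde a_k/a_k$ equals $1$ if $x_k=0$, and $x_k\partial_k\log u_k$ otherwise. The denominator in (5) is $a_d\prod_{k\in I}x_k$, so (5) follows. Finally $a_d(0)=f(0)$ gives $W(0)=1$. □

Set

$$v_k=-\log u_k,\qquad\rho_j=v_{j+1}+\dots+v_d,\qquad\ell=\rho_0=-\log F(x).$$

The level sets are now the simplices $\sum_k v_k=\ell$, and $V=v(X)$ has density $W(u)e^{-\ell}$.

Let $\Delta_m=\{\theta\in[0,1]^m:\sum_i\theta_i=1\}$ carry the uniform measure $d\theta$ of total mass $1/(m-1)!$. Exponentials of vectors are taken coordinatewise. Whenever an index $j$ is in use, we write $n=d-j$. Define $M_j=\rho^{n-1}\mu_j$ for $0\le j<d$, and $N_j=\rho^n\nu_j$ for $1\le j<d$, where

$$\mu_j(u_{\le j};\rho)=\int_{\Delta_n}W(u_{\le j},e^{-\rho\theta})\,d\theta,$$

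$$\nu_j(u_{\le j};\rho)=\int_{\Delta_{n+1}}W(u_{<j},u_je^{-\rho\theta_0},e^{-\rho\theta_1},\dots,e^{-\rho\theta_n})\,d\theta.$$

Then $M_j(u_{\le j};\rho_j)$ is the density of $(F(X),V_{\le j})$, and $N_j(u_{\le j};\rho)=\int_0^\rho M_j(u_{<j},u_je^{-s};\rho-s)\,ds$. In particular,

$$N_j(u_{<j},1;\rho)=M_{j-1}(u_{<j};\rho),\qquad(\partial_\rho+u_j\partial_{u_j})N_j=M_j.\tag{6}$$

Since $x\mapsto u$ is triangular and increasing in each last variable, (1) becomes

$$z_1=\int_\ell^\infty M_0(s)e^{-s}ds,\qquad z_{j+1}=\frac{N_j(u_{\le j};\rho_j)}{M_{j-1}(u_{<j};\rho_{j-1})}.\tag{7}$$

We shall also use two consequences of (6):

$$M_{j-1}(u_{<j};\rho_{j-1})-N_j(u_{\le j};\rho_j)=\int_0^{v_j}M_j(u_{<j},e^{-s};\rho_{j-1}-s)\,ds,\tag{8}$$

$$(\partial_\rho+u_j\partial_{u_j})N_j^{1/n}=b_j,\qquad\text{where } b_j=\tfrac1n\,\mu_j\,\nu_j^{1/n-1}\asymp1.\tag{9}$$

**Lemma 7.** *The functions $\mu_j,\nu_j,b_j$ are $\mathcal C^r$ on $[0,1]^j\times[0,\infty)$ and are $\asymp1$. Their first derivatives in $u$ are bounded, and their derivative in $\rho$ is $O((1+\rho)^{-2})$. Moreover*

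$$\mu_j=\frac{W(u_{\le j},0)}{(n-1)!}+O\Big(\frac1{1+\rho}\Big),\qquad\nu_j=\frac{W(u_{<j},0)}{n!}+O\Big(\frac1{1+\rho}\Big).$$

*Proof.* On $\Delta_m$, each $\theta_i$ has a bounded density if $m\geq2$, and equals $1$ if $m=1$. So $\int e^{-\rho\theta_i}d\theta=O((1+\rho)^{-1})$ and $\int\theta_ie^{-\rho\theta_i}d\theta=O((1+\rho)^{-2})$. The claims follow because $W\asymp1$ and $\nabla W$ is bounded. □

### 3.2 Extension to the boundary

Primes denote the flat coordinates of $\tau_{FG}(x)$ relative to $G$. We write $\lambda=\rho_0'$, which depends on $\ell$ only.

**Proposition 8.** *The ratio $\lambda/\ell$ is positive and $\mathcal C^r$ on $[0,\infty)$, and $\lambda=\ell+O(1/\ell)$ at infinity. The map $v\mapsto v'$ is a $\mathcal C^r$ diffeomorphism of $[0,\infty)^d$, with $v_j'\asymp v_j$ and $v'-v$ bounded. It is bi-Lipschitz in the coordinates $t_k=1/(1+v_k)$.*

*Proof.* These properties survive inversion and composition, so we may take $G=U$, for which $W=1$.

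Call a $\mathcal C^r$ function $h$ on $[0,\infty)^d$ *tame* if $h\asymp1$ and $|\partial h/\partial v_k|\le C(1+v_k)^{-2}$ for all $k$. Products and real powers of tame functions are tame. By Lemma 7, so are $\mu_j(u_{\le j};\rho_j)$ and $\nu_j(u_{\le j};\rho_j)$, since $\rho_j\ge v_k$ for $k>j$.

*The level.* By (7), $(1-z_1)^{1/d}=\ell\,\kappa_F(\ell)$, where

$$\kappa_F(\ell)^d=\int_0^1s^{d-1}\mu_0(\ell s)e^{-\ell s}ds.$$

The function $\ell\kappa_F(\ell)$ is $\mathcal C^r$ with positive derivative on $[0,\infty)$, and likewise for $U$. Hence $\lambda$ and $H_0=\lambda/\ell=\kappa_F(\ell)/\kappa_U(\lambda)$ are $\mathcal C^r$ there.

At infinity, Lemma 7 and $W(0)=1$ give $K_U(e^{-\lambda})=K_U(e^{-\ell})(1+O(1/\ell))$. The logarithmic derivative of the gamma tail $\ell\mapsto K_U(e^{-\ell})$ tends to $-1$, so $\lambda=\ell+O(1/\ell)$. Then

$$\frac{d\lambda}{d\ell}=e^{\lambda-\ell}(\ell/\lambda)^{d-1}(d-1)!\,\mu_0(\ell)=1+O(1/\ell).$$

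Thus $dH_0/d\ell=O(\ell^{-2})$, and $H_0$ is tame.

*The other coordinates.* For $U$, (7) reads $z_{j+1}=(\rho_j'/\rho_{j-1}')^n$. So $H_j=\rho_j'/\rho_j$ satisfies $H_j=H_{j-1}(\nu_j/\mu_{j-1})^{1/n}$ and is tame. Lemma 7 gives $H_j=1+O((1+\rho_j)^{-1})$. Therefore every $\rho_j'-\rho_j$ is bounded, and so is $v'-v$.

We have $v_d'=H_{d-1}v_d$. For $j<d$, (6) and (9) give

$$v_j'=H_{j-1}\mu_{j-1}^{-1/n}D_j,\qquad D_j=M_{j-1}^{1/n}-N_j^{1/n}=\int_0^{v_j}b_j(u_{<j},e^{-s};\rho_{j-1}-s)\,ds.$$

So $v'$ is $\mathcal C^r$ on the closed orthant and $v_j'\asymp v_j$.

In the last integral, $\rho_{j-1}-s\ge\rho_j$. Lemma 7 then yields $|\partial D_j/\partial v_k|\le Cv_j(1+v_k)^{-2}$ for $k\ne j$. It also yields $|\partial D_j/\partial v_j|\le C$, because $(1+\rho)^{-2}$ is integrable. Altogether,

$$\Big|\frac{\partial v_j'}{\partial v_k}\Big|\le C\,\frac{(1+v_j)^2}{(1+v_k)^2}\quad\text{for all }j,k.$$

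As $1+v_j'\asymp1+v_j$, the Jacobian matrix of $t\mapsto t'$ is bounded.

*The inverse.* Conservation of mass gives $|\det(\partial v'/\partial v)|=W(u)e^{\lambda-\ell}\asymp1$. The determinant in the $t$ coordinates is then also $\asymp1$, so the inverse matrix is bounded by Cramer's rule.

By Theorem 1(a), $t\mapsto t'$ is a diffeomorphism of the convex set $(0,1)^d$. It is therefore bi-Lipschitz and extends to a homeomorphism of the closed cube. Since $v_j'\asymp v_j$, the extension restricts to a bijection of $[0,\infty)^d$ in the $v$ coordinates. This bijection is $\mathcal C^r$ with nonzero Jacobian. □

The homeomorphism $u\mapsto t=1/\log(e/u)$ of $[0,1]$ has modulus of continuity $O(1/\log(1/\delta))$, and its inverse is Lipschitz. Lemma 6 and Proposition 8 thus prove all of Theorem 1(b) except the lower bound on $\omega$.

### 3.3 Optimality of the modulus

**Lemma 9.** *As $\ell\to\infty$,*

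$$M_0(\ell)=\frac{\ell^{d-1}}{(d-1)!}+\gamma_F\frac{\ell^{d-2}}{(d-2)!}+o(\ell^{d-2}).$$

*Proof.* The function $W(u)-1-\sum_i(W(u_ie_i)-1)$ is bounded by a constant times the second largest coordinate of $u$. It is therefore $O(\sum_{i<k}e^{-(v_i+v_k)/2})$. Its integral over the simplex $\sum_k v_k=\ell$ is $O(\ell e^{-\ell/2})$ if $d=2$, and $O(\ell^{d-3})$ otherwise.

The $i$-th term of the sum contributes $\int_0^\ell(W(e^{-s}e_i)-1)(\ell-s)^{d-2}ds/(d-2)!$. By (5) with $I=\{i\}$, we have $W(u_ie_i)\,d\log u_i=d\log\int_0^{x_i}f(te_i)\,dt$. Hence

$$\int_0^\infty(W(e^{-s}e_i)-1)\,ds=\log\int_0^1f(te_i)\,dt-\log f(0)+\log\frac{a_i(0)}{a_{i-1}(0)}.$$

These numbers sum to $\gamma_F$, since $a_0=1$ and $a_d(0)=f(0)$. Dominated convergence concludes. □

By (5) with $I=\{1,\dots,j\}$, the coordinates $y_j$ of Section 1.2 are

$$y_j=\int_0^{v_j}\frac{W(u_{<j},e^{-s},0)}{W(u_{<j},0)}\,ds.\tag{10}$$

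Thus $v_{\le j}\mapsto y_{\le j}$ is a diffeomorphism of $[0,\infty)^j$, with $y_i\asymp v_i$ and Jacobian $W(u_{\le j},0)$. It follows that

$$p_j^F(y;\ell)=M_j(u_{\le j};\ell-v_1-\dots-v_j)/W(u_{\le j},0).\tag{11}$$

Let $T_\ell:y\mapsto y'$ be the map induced by $\tau_{FG}$ on the level $\ell$. By (7) it is triangular and transports the conditional laws. Put $J_0(\ell)=M_0^F(\ell)/M_0^G(\lambda)$. Then, for $\psi\in\mathcal C_c^1((0,\infty)^j)$,

$$\int\psi(T_\ell y)\,p_j^F(y;\ell)\,dy=J_0(\ell)\int\psi(y)\,p_j^G(y;\lambda)\,dy.\tag{12}$$

Since $y_i'\asymp y_i$, both integrands are supported in a compact set independent of $\ell$.

**Lemma 10.** *As $\ell\to\infty$, $T_\ell y=y+O(\omega(e^{-\ell}))$ uniformly on bounded sets, and $J_0(\ell)=1+O(\omega(e^{-\ell}))$.*

*Proof.* By (7), (8), (10) and Lemma 7, $\ell(1-z_{j+1})\to ny_j$ uniformly for bounded $y$. The same holds for $G$, and $\lambda/\ell\to1$, so $T_\ell y\to y$. In other words, the restriction of $\tau_{FG}$ to the face $u_d=0$ is the identity in the $y$ coordinates.

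For bounded $y$, the point $u$ is within $O(e^{-\ell})$ of $(u_{<d},0)$, and $u'_1,\dots,u'_{d-1}$ stay away from zero. The changes of coordinates involved are then Lipschitz. As $\omega$ is subadditive, the first claim follows.

By (11), $p_{d-1}^F$ and $p_{d-1}^G$ are $1+O(e^{-\ell})$ on bounded sets. Subadditivity also gives $\omega(\delta)\ge c\delta$. The second claim is now (12) with $j=d-1$ and $\int\psi=1$. □

*End of the proof of Theorem 1(b).* Lemma 9 and $\lambda=\ell+O(1/\ell)$ give

$$J_0(\ell)=1+(d-1)(\gamma_F-\gamma_G)/\ell+o(1/\ell).$$

If $\gamma_F\ne\gamma_G$, Lemma 10 forces $\omega(e^{-\ell})\ge c/\ell$ for all large $\ell$. □

## 4 The boundary dichotomy

In this section $F,G\in\mathbb B_\infty$. When we apply the implicit function theorem, functions on a closed box are first extended to a neighbourhood with the same smoothness.

### 4.1 Boundary polynomials

**Lemma 11.** *Let $\Phi(\xi,w)$ be $\mathcal C^\infty$ on $[0,1]^p\times[0,1]^m$. There are functions $A_k\in\mathcal C^2([0,1]^{p+1})$ such that*

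$$\rho^{m-1}\int_{\Delta_m}\Phi(\xi,e^{-\rho\theta})\,d\theta=\sum_{k=0}^{m-1}\rho^kA_k(\xi,e^{-\rho}).$$

*For $m\ge2$ one can take $(m-1)!\,A_{m-1}(\xi,\pi)=\sum_{a=0}^2\Phi_a(\xi)\pi^a$, where $\Phi_a$ is the Taylor coefficient of $(w_1\cdots w_m)^a$ at $w=0$.*

*Proof.* The case $m=1$ is trivial. Otherwise, Taylor's formula in each variable writes $\Phi$ as a finite sum of terms

$$h(\xi,w_I)\prod_{i\in I}w_i^3\prod_{i\notin I}w_i^{a_i},$$

with $h$ smooth and $a_i\in\{0,1,2\}$. Such a term contributes a convolution $\kappa*g$ on $[0,\infty)$.

Here $\kappa$ is the convolution of the functions $e^{-a_i\rho}$, $i\notin I$. It is a sum over $a\in\{0,1,2\}$ of $e^{-a\rho}$ times a polynomial of degree less than $\#\{i\notin I:a_i=a\}$. The other factor is

$$g(\xi,\rho)=e^{-3\rho}\rho^{|I|-1}\int_{\Delta_{|I|}}h(\xi,e^{-\rho\theta})\,d\theta,$$

which is $O(e^{-5\rho/2})$ together with each of its derivatives. If $I$ is empty the contribution is $h(\xi)\kappa$, and if $I$ is full it is $g$. In the other cases,

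$$\kappa*g(\rho)=\int_0^\infty\kappa(\rho-s)g(\xi,s)\,ds-\int_0^\infty\kappa(-s)g(\xi,\rho+s)\,ds.$$

The first integral has the same form as $\kappa$, with coefficients smooth in $\xi$. The second, like $g$, has all its derivatives $O(e^{-5\rho/2})$. Such a function is $\mathcal C^2$ in $(\xi,e^{-\rho})$ on the closed cube, and we place it in $A_0$.

The power $\rho^{m-1}$ arises only when $I$ is empty and all the $a_i$ are equal. This gives the formula for $A_{m-1}$. □

With $\pi=e^{-\rho}$, we obtain expansions with $\mathcal C^2$ coefficients (which depend on $j$):

$$M_j=\sum_{k<n}\rho^kA_k(u_{\le j},\pi),\qquad N_j=\rho^nB(u_{<j},u_j\pi)+\sum_{k<n}\rho^kB_k(u_{\le j},\pi).\tag{13}$$

It will matter that the leading coefficient of $N_j$ depends on $u_j$ and $\pi$ only through their product.

Let $\overline M_j$ and $\overline N_j$ be the polynomials in $\rho$ obtained by putting $\pi=0$ in the coefficients. By Lemma 7, the leading coefficient of $\overline M_j$ is $W(u_{\le j},0)/(n-1)!$.

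Replacing $M_j$ by $\overline M_j$ in (11) gives the polynomial $P_j^F$ announced in Section 1.2. We have $p_j^F=P_j^F+O(e^{-\ell/2})$ uniformly for bounded $y$. Note that $P_{d-1}^F=1$ for every $F$.

### 4.2 Hölder continuity forces equal polynomials

*Proof of (i)⇒(iii).* Below, $\varepsilon>0$ may decrease from line to line. Lemma 10 gives $T_\ell y=y+O(e^{-\varepsilon\ell})$ and $J_0=1+O(e^{-\varepsilon\ell})$.

Now $J_0$ is the derivative of $K_G^{-1}\circ K_F$ at $e^{-\ell}$. Integrating from $0$ gives $\lambda=\ell+O(e^{-\varepsilon\ell})$. Inserting these three estimates in (12), we find

$$\int\psi(y)\big(P_j^F(y;\ell)-P_j^G(y;\ell)\big)\,dy=O(e^{-\varepsilon\ell}).$$

The left side is a polynomial in $\ell$, so it vanishes. As $\psi$ is arbitrary, $P_j^F=P_j^G$. For $j=0$, use the definition of $J_0$ in place of (12). □

### 4.3 Equal polynomials give differentiability

The obstacle is the function $\sigma(\pi)=1/\log(1/\pi)$, with $\sigma(0)=0$, which is not differentiable at zero. The next lemma says when it does no harm.

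**Lemma 12.** *Let $w(u,\pi)$ be $\mathcal C^1$ near $(u^*,0)$ in $[0,1]^{j+1}$, and let $\Lambda(\sigma,w)$ be $\mathcal C^2$ near $(0,w(u^*,0))$. If $\Lambda(\sigma,w(u,0))$ does not depend on $\sigma$, then $\Lambda(\sigma(\pi),w(u,\pi))$ is $\mathcal C^1$ near $(u^*,0)$.*

*Proof.* For $\pi>0$, the only term of the gradient that might lack a continuous extension is $\partial_\sigma\Lambda\cdot\sigma^2/\pi$. Since $\partial_\sigma\Lambda(\sigma,w(u,0))=0$, we have $\partial_\sigma\Lambda(\sigma,w(u,\pi))=O(\pi)$. So this term tends to zero. □

*Proof of (iii)⇒(ii).* For $0\le j<d$ put

$$\pi_j=e^{-\rho_j}=u_{j+1}\cdots u_d,\qquad\eta_j=\rho_j'-\rho_j,\qquad J_j=\frac{M_j^F(u_{\le j};\rho_j)}{M_j^G(u'_{\le j};\rho_j')}.$$

By (7), $\eta_j$ and $J_j$ are functions of $(u_{\le j},\pi_j)$. By Proposition 8, $\eta_j$ is bounded. For $j\ge1$,

$$u_j'=u_je^{\eta_j-\eta_{j-1}},\qquad N_j^F(u_{\le j};\rho_j)=J_{j-1}N_j^G(u'_{\le j};\rho_j+\eta_j).\tag{14}$$

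*Step 1: the identities given by (iii).* Define the triangular map $\varphi(v_{<d})$ by $y^G(\varphi)=y^F(v_{<d})$. For $u_{\le j}\in(0,1]^j$ set

$$u_j^0=e^{-\varphi_j},\qquad\eta_j^0=\sum_{i\le j}(v_i-\varphi_i),\qquad J_j^0=\frac{W^F(u_{\le j},0)}{W^G(u^0_{\le j},0)}.$$

Condition (iii), together with $P_{d-1}=1$, says that for all $\rho$ and $0\le j<d$,

$$\overline M_j^F(u_{\le j};\rho)=J_j^0\,\overline M_j^G(u^0_{\le j};\rho+\eta_j^0).\tag{15}$$

Identity (8) also holds for the polynomial parts, and $\partial\varphi_j/\partial v_j=J_j^0/J_{j-1}^0$ by (10). Substituting (15) in (8) and changing variable therefore gives

$$\overline N_j^F(u_{\le j};\rho)=J_{j-1}^0\,\overline N_j^G(u^0_{\le j};\rho+\eta_j^0).\tag{16}$$

We prove the following statement by induction on $j$.

**$(\mathrm H_j)$** *The functions $\eta_j$ and $J_j$ extend to $\mathcal C^1$ functions on $[0,1]^{j+1}$, with $J_j>0$. On $(0,1]^j\times\{0\}$ they equal $\eta_j^0$ and $J_j^0$.*

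Since $\pi_{i-1}=u_i\pi_i$, the statements of lower index make $u'_{<j}$, $\eta_{j-1}$ and $J_{j-1}$ into $\mathcal C^1$ functions of $(u_{\le j},\pi_j)$. At stage $j$ we write $\rho,\pi$ for $\rho_j,\pi_j$, and $\sigma=1/\rho$.

*Step 2: near $\pi=0$ it suffices to treat $\eta_j$.* By (13),

$$J_j=\frac{\sum_{k<n}\sigma^{n-1-k}A_k^F(u_{\le j},\pi)}{\sum_{k<n}\sigma^{n-1-k}(1+\sigma\eta_j)^kA_k^G(u'_{\le j},\pi e^{-\eta_j})}.$$

Numerator and denominator are positive at $\sigma=\pi=0$. Suppose that $\eta_j$ is as claimed. When all arguments other than $\sigma$ take their values at $\pi=0$, this ratio equals $J_j^0$ for every small $\sigma$, by (15). It remains independent of $\sigma$ when some $u_i=0$, by continuity. Lemma 12 then gives the claim for $J_j$.

*Step 3: the case $j=0$.* For $\pi>0$, use Proposition 8 and $J_0=(\ell/\lambda)^{d-1}\mu_0^F(\ell)/\mu_0^G(\lambda)$.

Near $\pi=0$, (13) shows that $\sigma^{d-1}K_F(\pi e^{-\eta})/\pi$ equals

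$$\Gamma^F(\sigma,\pi,\eta)=e^{-\eta}\sum_{k<d}\sigma^{d-1-k}\int_0^1(1+\sigma\eta-\sigma\log s)^kA_k^F(s\pi e^{-\eta})\,ds.$$

This is a $\mathcal C^2$ function of three free variables, with $\eta$-derivative $-1/(d-1)!$ at the origin. We have $\Gamma^G(\sigma,\pi,\eta_0)=\Gamma^F(\sigma,\pi,0)$, and $\eta_0\to0$ as $\pi\to0$.

The implicit function theorem gives $\eta_0=\Xi(\sigma,\pi)$ with $\Xi\in\mathcal C^2$. Since $P_0^F=P_0^G$, we have $\Xi(\sigma,0)=0$. Lemma 12 and Step 2 yield $(\mathrm H_0)$.

*Step 4: the case $j\ge1$, away from $\pi=0$.* Taking $n$-th roots in (14) shows that $\eta=\eta_j$ solves

$$\rho\,\nu_j^F(u_{\le j};\rho)^{1/n}=J_{j-1}^{1/n}(\rho+\eta)\,\nu_j^G(u'_{<j},u_je^{\eta-\eta_{j-1}};\rho+\eta)^{1/n}.$$

By (9), the right side has positive $\eta$-derivative on the interval where $\rho+\eta\ge0$ and $u_je^{\eta-\eta_{j-1}}\le1$.

At a boundary point with $\pi>0$, every limit point of the bounded function $\eta_j$ lies in this interval and solves the equation. There is only one such solution, so $\eta_j$ extends continuously. It is then $\mathcal C^1$ by the implicit function theorem.

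The equation also gives $\rho/\rho_j'=(J_{j-1}\nu_j^G/\nu_j^F)^{1/n}$. Hence $J_j=(\rho/\rho_j')^{n-1}\mu_j^F/\mu_j^G$ is positive and $\mathcal C^1$, including at $\rho=0$.

*Step 5: the case $j\ge1$, near $\pi=0$.* Collect the $\mathcal C^1$ data in

$$w=w(u_{\le j},\pi)=(u_{\le j},\pi,u'_{<j},\eta_{j-1},J_{j-1}).$$

Insert (13) in (14) and divide by $\rho^{n-1}$. We get

$$\rho\,S(u_{<j},u_j\pi)+\Theta(\sigma,w,\eta_j)=0,\tag{17}$$

where

$$S(u_{<j},\pi_{j-1})=J_{j-1}B^G(u'_{<j},\pi_{j-1}e^{-\eta_{j-1}})-B^F(u_{<j},\pi_{j-1})$$

and

$$\begin{aligned}\Theta(\sigma,w,\eta)={}&J_{j-1}B^G(u'_{<j},u_j\pi e^{-\eta_{j-1}})\,\frac{(1+\sigma\eta)^n-1}{\sigma}\\&+\sum_{k<n}\sigma^{n-1-k}\Big[J_{j-1}(1+\sigma\eta)^kB_k^G(u'_{<j},u_je^{\eta-\eta_{j-1}},\pi e^{-\eta})-B_k^F(u_{\le j},\pi)\Big].\end{aligned}$$

The function $\Theta$ is $\mathcal C^2$, and polynomial in $\sigma$. Identity (16) says that $S(u_{<j},0)/\sigma+\Theta(\sigma,w(u_{\le j},0),\eta_j^0)=0$ for all $\sigma\ne0$. Therefore $S(u_{<j},0)=0$ and

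$$\Theta(\sigma,w(u_{\le j},0),\eta_j^0)=0\quad\text{for all }\sigma\text{ and }u_{\le j}\in(0,1]^j.\tag{18}$$

We first show that $E=\rho\,S(u_{<j},u_j\pi)$ is $\mathcal C^1$ and vanishes at $\pi=0$. When $u_j=1$, (17) holds with $\eta_j=\eta_{j-1}$, by (6) and the definition of $J_{j-1}$. Hence

$$L(u_{<j},\pi):=\log(1/\pi)\,S(u_{<j},\pi)=-\Theta\big(\sigma(\pi),w(u_{<j},1,\pi),\eta_{j-1}\big).$$

Also $\eta_j^0=\eta_{j-1}^0$ when $u_j=1$. By (18), extended by continuity to vanishing coordinates, and by Lemma 12, $L$ is $\mathcal C^1$ near $\pi=0$ and $L(u_{<j},0)=0$.

Now $E=q\,L(u_{<j},u_j\pi)$, where $q=\log\pi/\log(u_j\pi)\in[0,1]$. Write $\dot L$ for the derivative of $L$ in its last argument. The gradient of $E$ in $(u_{<j},u_j,\pi)$ is

$$q\,\big(\nabla_{u_{<j}}L,\ \pi\dot L,\ u_j\dot L\big)+L\,\nabla q.$$

For small $\pi$, the factor $q$ extends continuously except at $u_j=\pi=0$, where the vector it multiplies vanishes. Moreover $L=O(u_j\pi)$ and $|\nabla q|\le(u_j^{-1}+\pi^{-1})/|\log(u_j\pi)|$. So $L\nabla q\to0$ as $u_j\pi\to0$. This proves the claim on $E$.

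Next we show that $\eta_j$ is continuous. Let $(u_{\le j},\pi)\to(u^*,0)$. By (17), any limit point $\eta$ of $\eta_j$ solves $\Theta(0,w(u^*,0),\eta)=0$. It also satisfies $u_j^*e^{\eta-\eta_{j-1}}\le1$. On this range of $\eta$, comparing the coefficients of $\rho^{n-1}$ in the second identity of (6) gives

$$\partial_\eta\Theta(0,w(u^*,0),\eta)=\frac{J_{j-1}\,W^G(u'_{<j},u_j^*e^{\eta-\eta_{j-1}},0)}{(n-1)!}>0.$$

So the limit point is unique, and $\eta_j$ extends continuously to $\pi=0$. By (18) and $u_j^0\le1$, its value is $\eta_j^0$ on $(0,1]^j\times\{0\}$. By continuity, (18) then holds on all of $[0,1]^j$, with $\eta_j(u_{\le j},0)$ in place of $\eta_j^0$.

Finally, apply the implicit function theorem to $E+\Theta(\sigma,w,\eta)=0$, with $\sigma,w,E$ as free variables. Near $(u^*,0)$ it gives $\eta_j=\Xi(\sigma(\pi),w,E)$ with $\Xi\in\mathcal C^2$. By (18) and local uniqueness,

$$\Xi(\sigma,w(u_{\le j},0),0)=\eta_j(u_{\le j},0)$$

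for all small $\sigma$. Lemma 12 shows that $\eta_j$ is $\mathcal C^1$, and Step 2 completes $(\mathrm H_j)$.

*Step 6: conclusion.* By (14) and $u_d'=u_de^{-\eta_{d-1}}$, the map $u\mapsto u'$ is $\mathcal C^1$ on $[0,1]^d$. By Lemma 6, so is $\tau_{FG}$. Condition (iii) is symmetric in $F$ and $G$, so the inverse $\tau_{GF}$ is $\mathcal C^1$ as well. □

Since (ii) clearly implies (i), Theorem 1 is proved.

### 4.4 Concluding comment

For densities that are positive and smooth on the closed cube, the Kendall quantile transform can lose regularity only on the faces where $F=0$. The boundary polynomials decide whether it is $\mathcal C^1$ there. Parts (b) and (c) rely on positivity and smoothness up to the boundary. For densities that vanish or blow up there, such as those of correlated Gaussian copulas, part (a) applies whenever (2) holds, but we do not determine the boundary behaviour.
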